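# Instance-Optimal Error Bounds and Adaptive Learning Rate Selection for Two Time-Scale Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of choosing the two learning rates of a linear two time-scale algorithm, such as GTD, GTD2 or TDC, when the model is unknown. For each instance and sample size $N$, we identify an error level $\varepsilon_N$. With $N/14$ independent samples, no predetermined schedule does better than $\varepsilon_N$, even if it uses averaging and matrix gains tuned with full knowledge of the model. We give a model-free algorithm with nearly linear memory that reaches $\varepsilon_N$ from one Markovian trajectory of length $N$ times a polylogarithmic factor. It does not need the time-scale ratio, the mixing time or a Lyapunov function. The guarantee starts once $N$ slightly exceeds the transient time of the best constant learning rates, plus a term linear in the condition number. The main tool is a computable error certificate that remains valid for unstable learning rates. We also show that no single predetermined schedule comes within any polynomial of this sample complexity on all instances.

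## 1 Introduction

Gradient temporal-difference algorithms [1] update two vectors with two learning rates. Gupta, Srikant and Ying [2] bounded the error under constant rates by a transient term plus a steady-state term, and asked how to choose the rates from data. They raised three difficulties: optimizing over schedules appears intractable, the error $\|\Theta_k-\theta^*\|$ cannot be observed, and the right time-scale ratio depends on unknown parameters. They proposed a heuristic for a given ratio and left adaptation of the ratio open.

Later work sharpened the bounds for prescribed rates [3–6] and showed that averaging gives the optimal leading term [7, 8]. These results restrict the rates in terms of unknown constants, and their remainders depend polynomially on the conditioning of a Lyapunov matrix. Variance reduction gives instance-optimal bounds after a short burn-in for convex objectives and on-policy TD learning [9–11], with known parameters. Parameter-free schedules exist for TD(0) [12, 13], where there is one learning rate and a known Lyapunov function. Their constants grow at least exponentially in the mixing time. Convergence diagnostics [14, 15] have been studied for stochastic gradient descent, and data-driven stopping rules [16] for tabular problems.

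This paper compares one adaptive algorithm with all schedules, on each instance and at finite sample sizes. To our knowledge, such a comparison is new for general linear stochastic approximation even when the stability constants are known. Our contributions are as follows.

- **The Best Error of Any Schedule:** We prove a lower bound $\varepsilon_N$ for all predetermined methods (Theorem 1). It is defined by a linear fixed-point equation and can be much larger than the asymptotic Cramér–Rao bound.
- **Adaptive Selection of Both Rates:** We attain $\varepsilon_N$ without knowing the model (Theorem 2). Apart from a logarithm, the burn-in is $T(KT)^{o(1)}+\tau B$. Here $Ke^{-k/T}$ bounds the transient of the best constant rates, $\tau$ is the mixing time, and $B$ is at most a condition number.
- **The Need for Adaptivity:** For every $p$, there are instances that our algorithm solves with $T^{1+o(1)}$ samples, while any predetermined method that solves them all needs $\Omega(T^p)$ (Theorem 3).

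## 2 Model, Notation and Assumptions

Stacking the slow and fast variables as $\Theta_k\in\mathbb R^d$, the recursion of [2] is
$$\Theta_{k+1}=\Theta_k+D\big(A(X_k)\Theta_k+b(X_k)\big),\qquad D=\operatorname{diag}(\alpha I,\beta I).\tag{1}$$
We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_Q^2=x^\top Qx$. The letters $C,C_0,C_1,\dots$ denote absolute constants.

- **Assumption 1:** $\{X_k\}$ is a Markov chain with kernel $\mathsf P$, invariant law $\pi$ and arbitrary initial law. For some power of two $\tau$, $\sup_{x,y}\|\mathsf P^\tau(x,\cdot)-\mathsf P^\tau(y,\cdot)\|_{TV}\le1/4$. For independent samples, $\tau=1$.

- **Assumption 2:** $A$ is bounded, $b\in L^2(\pi)$, and $\bar A=\mathbb E_\pi A$ is invertible. We set $\theta^*=-\bar A^{-1}\mathbb E_\pi b$ and $B=\sup_x\|\bar A^{-1}(A(x)-\bar A)\|$. Thus $B\le2\|\bar A^{-1}\|\sup_x\|A(x)\|$.

A *batch of size $s$* is the average $(\hat A,\hat b)$ of $(A,b)$ over $s$ consecutive states of the stationary chain.

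- **Assumption 3:** Some constant rates are stable. That is, there are $\alpha,\beta\in2^{\mathbb Z}$, a power of two $s_*\ge\tau$, and numbers $K\ge1$, $T\ge s_*$ such that independent batches of size $s_*$ satisfy
$$\mathbb E\|(I+D\hat A_k)\cdots(I+D\hat A_1)x\|^2\le Ke^{-ks_*/T}\|x\|^2\quad\text{for all }k,x.$$

The algorithm is not told these quantities, so our bounds hold for the best admissible choice. For independent samples and $s_*=1$, $T$ is the transient time of (1) itself. If (1) has transient time $T_1$ under independent sampling from $\pi$, then Jensen's inequality allows $s_*=\tau$ and $T=\tau T_1$.

The Hurwitz conditions of [2] imply Assumption 3. Indeed, they make $D\bar A$ Hurwitz for small $\alpha/\beta$, and scaling $D$ down then gives mean-square stability.

We use the following notation.

- For a batch of size $s$, let $R_s=\bar A^{-1}(\hat A-\bar A)$ and $z_s=\bar A^{-1}(\hat A\theta^*+\hat b)$. Both have mean zero, and
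$$\bar A^{-1}(\hat A\theta+\hat b)=(I+R_s)(\theta-\theta^*)+z_s.\tag{2}$$

- For a random vector, $[y]_Q=(\mathbb E\|y\|_Q^2)^{1/2}$. For a random matrix, $[F]_Q=\sup_{\|x\|_Q=1}[Fx]_Q$. These are subadditive, and submultiplicative over independent factors.

We also need an averaging inequality. Let $Y_1,\dots,Y_k$ be the same square-integrable vector function of $k$ consecutive blocks of length $s\ge\tau$ of the stationary chain. Then
$$\operatorname{Cov}\Big(\frac1k\sum_iY_i\Big)\preceq\frac7k\operatorname{Cov}(Y_1).\tag{3}$$
To see this, note that blocks at lag $i\geq 1$ have $\phi$-mixing coefficient at most $4^{1-i}$. Ibragimov's inequality [17] bounds correlations by $2\sqrt\phi$, and $1+2\sum_{i\ge1}\min(1,2^{2-i})=7$.

## 3 Finite-Time Performance Limits

For a power of two $N$, let $\Sigma_N=\mathbb Ez_Nz_N^\top$ and $\mathcal L_N(S)=\mathbb ER_NSR_N^\top$. Define
$$S_N=\sum_{i\ge0}\mathcal L_N^i(\Sigma_N),\qquad\varepsilon_N^2=\operatorname{tr}S_N.$$
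Thus $S_N=\Sigma_N+\mathcal L_N(S_N)$. The first term is the noise at $\theta^*$. The second is the extra noise from sampling at a point whose own error has covariance $S_N$.

With $\mathcal L_N^*(Q)=\mathbb ER_N^\top QR_N$, let $Q=\sum_{i\ge0}(\mathcal L_N^*)^i(I)$. When this series converges, $Q=I+\mathcal L_N^*(Q)$, so
$$Q\succeq I,\qquad[R_N]_Q\le1,\qquad[z_N]_Q=\varepsilon_N.\tag{4}$$

The next lemma shows that the series converges once $N$ is a constant multiple of $T$, however ill-conditioned the system is. The idea is to measure vectors by the one-step decrease of a Lyapunov function.

**Lemma 1.** *Let $t=T/s_*$ and $M=I+D\bar A$. There is a matrix $P$ such that $W=P-M^\top PM$ satisfies*
$$I\preceq W\preceq P\preceq3KT\,I,\qquad P\preceq3tW,$$
*and batches of any size $s$ divisible by $s_*$ satisfy*
$$[D(\hat A-\bar A)x]_P^2\le\frac{7s_*}{s}\|x\|_W^2,\qquad[R_s]_W^2\le\frac{84T}{s}.$$
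*If $N\ge168T$, then $Q\preceq2W$.*

The proof is in Appendix A. In particular, $Q\to I$ as $N\to\infty$. Hence $N\varepsilon_N^2\to\operatorname{tr}\Sigma^*$, where $\Sigma^*=\lim N\Sigma_N$ is the Polyak–Ruppert covariance.

At finite $N$, the higher terms can dominate. Take
$$A(X)=\begin{pmatrix}-1&0\\Bw&-1\end{pmatrix},\qquad b(X)=\begin{pmatrix}w'\\0\end{pmatrix},$$
where $B\ge1$ and $w,w'$ are independent signs drawn afresh at each step. With $D=I$, we can take $T=1$ and $K=eB^2$. Here $\varepsilon_N^2=1/N+B^2/N^2$, and the second term dominates until $N=B^2$. Our upper bound already applies from about $N=B$.

A *predetermined method* is a recursion
$$\theta_k=\theta_0+\sum_{j<k}G_{kj}(\hat A_j\theta_j+\hat b_j),\qquad k=1,\dots,p,\tag{5}$$
with deterministic matrices $G_{kj}$, which may depend on the instance. This class includes every schedule $(\alpha_k,\beta_k)$, momentum, weighted averaging, and stochastic Newton steps with the exact matrix $\bar A^{-1}$.

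**Theorem 1.** *Suppose (5) uses independent batches of size $s\ge\tau$, a power of two. If $N\ge14ps$ and $\varepsilon_N<\infty$, then*
$$\sup_{\|\theta_0-\theta^*\|\le\sqrt2\,\varepsilon_N}\mathbb E\|\theta_p-\theta^*\|^2\ge\varepsilon_N^2.$$
*For independent samples, $s=1$ covers every predetermined method with at most $N/14$ steps.*

*Proof.* We use a covariance comparison of the kind familiar from Kalman filtering. Write $S=S_N$ and $e_k=\theta_k-\theta^*$. Draw $e_0$ independently of the data, with mean zero, covariance $2S$ and norm $\sqrt2\,\varepsilon_N$. For this, choose an eigendirection of $S$ with probability proportional to its eigenvalue, and a random sign.

Let $w_j=R_se_j+z_s$, computed from batch $j$. By (2), $e_k=e_0+\sum_{j<k}G_{kj}\bar A(e_j+w_j)$. Solving gives
$$e_k=\Phi_ke_0-\sum_{j<k}\Psi_{kj}w_j$$
with deterministic matrices. Formally setting every $w_j=-e_0$ keeps $e_k=e_0$, so $\sum_j\Psi_{kj}=I-\Phi_k$.

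The $w_j$ are martingale differences, so $\mathbb Ee_k=0$. We show by induction that $V_k=\mathbb Ee_ke_k^\top\succeq S$. If this holds for $j<k$, then (3) gives
$$\mathbb Ew_jw_j^\top=\Sigma_s+\mathcal L_s(V_j)\succeq\frac{N}{7s}\big(\Sigma_N+\mathcal L_N(S)\big)\succeq2pS.$$
Applying the Cauchy–Schwarz inequality twice,
$$V_k\succeq2\Phi_kS\Phi_k^\top+2p\sum_{j<k}\Psi_{kj}S\Psi_{kj}^\top\succeq2\Phi_kS\Phi_k^\top+2(I-\Phi_k)S(I-\Phi_k)^\top\succeq S.$$
Taking the trace at $k=p$ completes the proof. ∎

## 4 Adaptive Selection of Learning Rates

Theorem 1 leads to the following question: *can we reach $\varepsilon_N$ without knowing which learning rates are stable?*

Trying all dyadic pairs is cheap. The difficulty is deciding which output to keep. Choosing the smallest residual can lose the condition number of $\bar A$, because errors along weak directions are nearly invisible in the residual.

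We use instead the identity
$$\bar A^{-1}v=\Delta+\bar A^{-1}(v-\bar A\Delta),$$
which holds for every $\Delta$. Starting from a sampled residual $v$, we ask the candidate learning rates to produce a correction $\Delta$. We then sample the residual of that correction and repeat. The total length of the corrections, plus a heavily penalized final residual, bounds the error. This requires only that sampled residuals do not systematically understate true ones, which holds whatever produced $\Delta$.

### 4.1 The Algorithm

The inputs are $\theta_0$, a budget $n$, a failure probability $\delta\le1/2$, and integers $\ell\ge2$ and $J\ge1$. Set $L=3\ell$ and $h=\lceil C_0\log(\ell/\delta)\rceil$, with $C_0$ sufficiently large.

The trajectory is divided into *epochs* of $2m$ samples, and the first half of each epoch is discarded. Here $m$ is the largest power of two for which the algorithm fits in the budget. A *fresh batch* is the average over the retained half of a new epoch.

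A *candidate* is a pair $(D,s)$ with $\alpha,\beta\in\{2^{-\ell},\dots,2^\ell\}$ and $s\in\{1,2,4,\dots,m/2\}$. It defines random linear maps $H_j$ that approximate $\bar A^{-1}$. Every call uses new epochs.

- **$H_0(v)$:** Split the retained half of an epoch into $q=m/(2s)$ pieces of length $2s$. Let $\hat A_i$ be the average over the second half of piece $i$. Run $\Delta_{i+1}=\Delta_i+D(\hat A_i\Delta_i-v)$ from $\Delta_0=0$, and return $q^{-1}\sum_{i<q}\Delta_i$.

- **$H_{j+1}(v)$:** Compute $\Delta=H_j(v)$, draw a fresh batch $\hat A$, and return $\Delta+H_j(v-\hat A\Delta)$.

The map $H_0$ is recursion (1) with batching and averaging. The second rule is a sampled form of the classical Newton–Schulz iteration. Step 1 below is recentering, as in [9–11].

> **Algorithm 1.** For every candidate, perform $h$ trials of Steps 1–3.
>
> 1. Start from $\theta=\theta_0$. Repeat $L$ times, with fresh batches: $\theta\leftarrow\theta-H_J(\hat A\theta+\hat b)$.
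> 2. Draw $h$ fresh batches and form the list $\mathcal Y=(\hat A_r\theta+\hat b_r)_{r\le h}$. For $i=0,\dots,L$:
>    - Form $v_i^1,\dots,v_i^h$, each a sum of the entries of $\mathcal Y$ with new independent uniform signs.
>    - If $i<L$, compute $\Delta_i^a=H_J(v_i^a)$ for all $a$, using shared samples. Then draw $h$ fresh batches and set $\mathcal Y=(v_i^a-\hat A_r\Delta_i^a)_{a,r\le h}$.
> 3. Give $\theta$ the certificate
> $$\Lambda=3\sum_{i<L}\max_a\|\Delta_i^a\|+2^{\ell+1}\max_a\|v_L^a\|.$$
>
> Return the point $\hat\theta$ with the smallest certificate.

The trials run in sequence, and the signed sums can be accumulated as batches arrive. The algorithm therefore stores $O(hJ)$ vectors and evaluates the update direction $O(h)$ times per sample. For GTD, GTD2 and TDC, each evaluation costs $O(d)$.

### 4.2 Performance Guarantee

As is usual for tuning-free methods [18], $\ell$ need only be a crude logarithmic bound. With the quantities of Assumption 3, we require
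$$2^\ell\ge\max\{n,\ KT,\ \|\bar A\|,\ \|\bar A^{-1}\|,\ \alpha^{\pm1},\ \beta^{\pm1}\}.\tag{6}$$
Let $N$ be any power of two with
$$N\ge200\,\ell\,T\,(KT)^{2/J}+\tau B.\tag{7}$$

For the next two lemmas, assume (6), (7) and $m\ge C_1h^4N$, with $C_1$ sufficiently large. Let $u=\sqrt{m/(\ell T)}$, and let $\kappa$ be the power of two in $(\ell u/2,\ell u]$. The *reference candidate* has the matrix $D$ of Assumption 3 and $s=\kappa s_*$. It is in the list, because $m/(2s)\ge uT/(2s_*)\ge1$.

Both lemmas concern an *independent model*, in which the stretches of samples read by the algorithm are independent and stationary. A stretch is the retained half of an epoch, with one exception: in the reference candidate's calls to $H_0$, each batch of size $s$ is its own stretch.

**Lemma 2.** *For the reference candidate, $F=I-H_J\bar A$ satisfies $[F]_Q\le1/(6h)$. Also, $[R_m]_Q\le1/(6h)$.*

**Lemma 3.** *There are absolute constants $c,C_2>0$ such that, in any trial of any candidate, with probability at least $1-2(L+1)e^{-ch}$,*
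$$\|\theta-\theta^*\|\le\Lambda+C_2[z_m]_Q.$$

The proofs are in Appendices B and C. We can now prove the main result.

**Theorem 2.** *Suppose Assumptions 1–3, (6) and (7) hold, and $n\ge C\,2^J\ell^4h^6N$ for a sufficiently large $C$. Then, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta^*\|\le\tfrac12\varepsilon_N+2^{-\ell}\|\theta_0-\theta^*\|.$$

For example, take $\ell=\lceil\log_2^2n\rceil$ and $J=\lceil\log_2\ell\rceil$. This choice uses no information about the instance. Then (6) holds whenever its entries are at most $n^{\log_2n}$, the factor between $n$ and $N$ is polylogarithmic, and $(KT)^{2/J}=(KT)^{o(1)}$. The dimension does not enter the conditions explicitly.

*Proof.* There are at most $(2\ell+1)^2\ell h$ trials, each using $O(2^J\ell h)$ epochs. Hence $m\ge C_1h^4N$ if $C$ is large.

Every stretch is preceded by at least $\kappa s_*\ge\ell h\tau$ discarded samples. Given the earlier stretches, its law is therefore within total variation $4^{-\ell h}$ of stationarity. The true and independent models differ in total variation by at most $n4^{-\ell h}\le\delta/4$. We work in the independent model from now on.

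Consider a trial of the reference candidate. By (2), Step 1 updates the error $e=\theta-\theta^*$ as
$$e\leftarrow\big(F-(I-F)R_m\big)e-(I-F)z_m,$$
where $e$, $F$ and the pair $(R_m,z_m)$ are independent. By Lemma 2, the new value of $[e]_Q$ is at most $[e]_Q/(2h)+2[z_m]_Q$. At the end of Step 1,
$$[e]_Q\le(2h)^{-L}\|e_0\|_Q+4[z_m]_Q.\tag{8}$$

In Step 2, let $y_i=\max_a[\bar A^{-1}v_i^a]_Q$. The random signs make second moments add, so $y_0\le\sqrt h\,(2[e]_Q+[z_m]_Q)$. Each of the $h^2$ entries of a later list satisfies
$$\bar A^{-1}(v_i^a-\hat A_r\Delta_i^a)=\big(F-R_m(I-F)\big)\bar A^{-1}v_i^a,$$
with $F$, $R_m$ and $v_i^a$ independent. Thus $y_{i+1}\le h\cdot y_i/(2h)=y_i/2$.

Since $Q\succeq I$, we have $\mathbb E\max_a\|\Delta_i^a\|\le2\sqrt h\,y_i$ and $\mathbb E\max_a\|v_L^a\|\le2^\ell\sqrt h\,y_L$. Therefore
$$\mathbb E\Lambda\le13\sqrt h\,y_0\le26h\big([e]_Q+[z_m]_Q\big).\tag{9}$$
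By Markov's inequality, one of the $h$ reference trials has $\Lambda\le2\mathbb E\Lambda$, except with probability $2^{-h}\le\delta/4$.

For large $C_0$, a union bound shows that the conclusion of Lemma 3 holds in all trials, except with probability $\delta/4$. Apply it to the trial with the smallest certificate. Together with (8) and (9), this gives
$$\|\hat\theta-\theta^*\|\le C_3h\big((2h)^{-3\ell}\|e_0\|_Q+[z_m]_Q\big).$$
Lemma 1 and (6) give $\|e_0\|_Q\le\sqrt6\,2^{\ell/2}\|e_0\|$. By (3) and (4), $[z_m]_Q\le\sqrt{7N/m}\,\varepsilon_N$. The theorem follows since $h\ge C_0$ and $m\ge C_1h^4N$. ∎

Combining Theorems 1 and 2 gives the comparison with all schedules.

**Corollary 1.** *Suppose the samples are independent. Let $\mathcal R_N$ be the infimum, over all predetermined methods with at most $N/14$ steps, of the worst-case mean-square error in Theorem 1. Under the conditions of Theorem 2, with probability at least $1-\delta$,*
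$$\|\hat\theta-\theta^*\|\le\tfrac12\sqrt{\mathcal R_N}+2^{-\ell}\|\theta_0-\theta^*\|.$$

A mean-square version is available if a bound $r\ge\|\theta_0-\theta^*\|$ is known. Projecting $\hat\theta$ onto the ball of radius $r$ around $\theta_0$ gives mean-square error at most $(\varepsilon_N/2+2^{-\ell}r)^2+4\delta r^2$.

The logarithmic loss can be removed from the leading term, including for Markovian samples.

**Corollary 2.** *For every instance satisfying Assumptions 1–3, two calls to Algorithm 1, with inputs depending only on $n$, yield an estimator $\tilde\theta$ from $n$ samples with $\sqrt n(\tilde\theta-\theta^*)\Rightarrow\mathcal N(0,\Sigma^*)$.*

*Proof.* Give each call $\lfloor n/\log n\rfloor$ samples, with $\ell=\lceil\log_2^2n\rceil$, $J=1$ and $\delta=1/\log n$. For large $n$, Theorem 2 applies with $N=n/\operatorname{polylog}(n)$. The first call returns $\theta_1$ with error $e_1=O_P(N^{-1/2})$.

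Compute $v=\hat A\theta_1+\hat b$ from the $n(1-o(1))$ samples not assigned to either call, and let $R,z$ be the corresponding terms in (2). The second call starts from $0$ and uses $b\equiv v$. Its target is $\Delta^*=-\bar A^{-1}v=O_P(N^{-1/2})$. Conditionally on $v$, its error level is $[R_N\Delta^*]_Q=O(\|\Delta^*\|/\sqrt N)$, by Lemma 1.

Let $\tilde\theta$ be $\theta_1$ plus the second output. Then
$$\tilde\theta-\theta^*=-z-Re_1+O_P(1/N)=-z+O_P(1/N).$$
The central limit theorem for square-integrable functions of uniformly ergodic chains completes the proof. ∎

## 5 Comparison with Predetermined Schedules

Corollary 1 lets the competing schedule depend on the instance. If it must be chosen without this knowledge, it can be much slower. The lower bound below uses the polynomial argument for oblivious methods [19].

**Theorem 3.** *Fix an integer $p\ge1$. For all large $T_0$, there is a family of noiseless systems in dimension $2p+1$, with matrix entries in $[-1,1]$, that satisfy the Hurwitz conditions of [2] and have the following properties.*

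1. *With one choice of inputs for the whole family, Algorithm 1 halves any initial error with probability at least $3/4$, using $T_0^{1+o(1)}$ samples.*
2. *A predetermined method that halves every initial error on every system in the family takes at least $T_0^p/5$ steps.*

*Proof.* Let $r=2p$ and $a=1/T_0$. The slow variable is a scalar $x_0$, and the fast variables are $x_1,\dots,x_r$. For $g\in[a^r,1]$, take $b=0$ and
$$(A_gx)_0=-gx_r,\qquad(A_gx)_i=x_{i-1}-ax_i\quad(1\le i\le r).$$
The fast block is Hurwitz, and its Schur complement is $-ga^{-r}<0$.

Choose $\gamma_0>0$ so that the roots of $\lambda(\lambda+1)^r+\gamma$ have negative real parts for all $0<\gamma\le\gamma_0$. Take $\beta=1$ and a dyadic $\alpha$ with $\gamma=\alpha ga^{-r-1}\in[\gamma_0/2,\gamma_0]$. In the coordinates $a^ix_i$, the matrix $DA_g$ becomes $aM_\gamma$. Here $M_\gamma$ does not depend on $a$ and has the characteristic polynomial above.

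The solution of the Lyapunov equation for $M_\gamma$ is continuous in $\gamma$. By compactness, for small $a$, Assumption 3 holds with $T=O_p(T_0)$ and $K=O_p(T_0^{2r})$. Also $B=\varepsilon_N=0$, and $\|A_g^{-1}\|=O_p(T_0^r)$ because $|\det A_g|=g$. Theorem 2 with $\ell=O_p(\log T_0)$ and $J=\lceil\sqrt{\log T_0}\rceil$ proves the first claim.

For the second claim, let $\theta_0$ be a unit null vector of $A_0$. After $k$ steps of (5), $f(g)=\langle\theta_0,\theta_k\rangle$ is a polynomial of degree at most $k$ with $f(0)=1$. By hypothesis, $|f|\le1/2$ on $[a^r,1]$. Chebyshev's extremal inequality gives
$$1\le\frac12\Big(\frac{1+a^p}{1-a^p}\Big)^k\le\frac12e^{3ka^p}.$$
Hence $k\ge T_0^p/5$. ∎

## 6 Conclusion

Beyond the burn-in (7), $\varepsilon_N$ characterizes the best error of predetermined schedules on each instance with independent samples, up to polylogarithmic factors in the sample size. A model-free algorithm attains this error from a Markovian trajectory by selecting both learning rates and the batch size.

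Several limitations remain. The finite-sample lower bound concerns independent samples or batches, and does not cover schedules run directly on correlated samples. We do not know whether the term $\tau B$ in (7) is needed. Finally, Algorithm 1 uses restarts and several evaluations per sample, and its logarithmic factors are large. We make no claim about its practical speed.

## A Proof of Lemma 1

For a batch of size $s_*$, let $Z=D(\hat A-\bar A)$ and $\mathcal T(X)=\mathbb E(M+Z)^\top X(M+Z)$. Assumption 3 says that $\mathcal T^k(I)\preceq Ke^{-k/t}I$.

Put $a=e^{-1/(2t)}$, so that $1-a\ge1/(3t)$, and define $P=\sum_{k\ge0}a^{-k}\mathcal T^k(I)$. Then $I\preceq P\preceq3KtI$ and $\mathcal T(P)=a(P-I)$. Since $\mathbb EZ=0$,
$$W=(1-a)P+aI+\mathbb EZ^\top PZ.$$
This proves the stated matrix inequalities and shows that $[Zx]_P\le\|x\|_W$.

From $W\succeq P/(3t)$ we get $\|My\|_P\le(1-\frac1{6t})\|y\|_P$. Hence $\|y\|_P\le6t\|(I-M)y\|_P$, and
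$$\|y\|_W^2=\langle(I-M)y,(I+M)y\rangle_P\le2\|(I-M)y\|_P\|y\|_P\le12t\|(I-M)y\|_P^2.$$
Apply this to $y=R_{s_*}x$, for which $(I-M)y=-Zx$. We obtain $[R_{s_*}]_W^2\le12t$. Inequality (3) now gives both bounds for size $s$.

Finally, if $N\ge168T$, then $\mathcal L_N^*(W)\preceq W/2$. Since $I\preceq W$ and $\mathcal L_N^*$ preserves order, $Q\preceq2W$. ∎

## B Proof of Lemma 2

Write $F_j=I-H_j\bar A$ and $\eta=\sqrt{68/u}$. By (7), $u\ge\sqrt{C_1}\,h^2(KT)^{1/J}$. For large $C_1$, Lemma 1, (3) and (4) give
$$\eta\le\frac{(KT)^{-1/(2J)}}{40h},\qquad[R_m]_W\le\frac{\sqrt{84}}u\le\frac\eta2,\qquad[R_m]_Q\le\sqrt{\frac{7N}m}\le\frac1{24h}.\tag{10}$$

**The map $H_0$.** Fix $x$, take $v=\bar Ax$, and let $f_i=\Delta_i-x$. Then $f_0=-x$ and
$$f_{i+1}=Mf_i+D(\hat A_i-\bar A)(f_i+x).$$
Let $\rho=7/\kappa\le14/u\le1/4$. The noise term has conditional mean zero, so Lemma 1 gives
$$[f_{i+1}]_P^2\le[f_i]_P^2-(1-2\rho)[f_i]_W^2+2\rho\|x\|_W^2.$$
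Sum over $i<q$, and use $P\preceq3tW$, Jensen's inequality and $q\ge ut/2$:
$$[F_0x]_W^2\le\frac1q\sum_{i<q}[f_i]_W^2\le\Big(\frac{6t}q+4\rho\Big)\|x\|_W^2\le\eta^2\|x\|_W^2.$$

**Changing the norm.** The matrix $W$ depends on the learning rates, whereas $Q$ does not. Converting directly between the two norms would cost a factor $\sqrt{KT}$. The recursion for $H_j$ removes this cost.

By the definition of $H_{j+1}$,
$$F_{j+1}=F_j'F_j+(I-F_j')R(I-F_j),\tag{11}$$
where $F_j'$ is a copy of $F_j$, $R$ is a copy of $R_m$, and all three are independent. In either norm, if $a\le1/10$, then
$$[F_j]\le a\ \text{ and }\ [R]\le a/2\quad\Longrightarrow\quad[F_{j+1}]\le a^2+(1+a)^2a/2\le a.\tag{12}$$

Define $\tilde F_j$ by the same recursion, with the same fresh batches, but starting from $\tilde F_0=0$. By (10) and (12), for all $j$,
$$[F_j]_W\le\eta,\qquad[\tilde F_j]_W\le\eta,\qquad[\tilde F_j]_Q\le\frac1{12h}.$$
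Subtracting the two versions of (11),
$$F_{j+1}-\tilde F_{j+1}=(F_j'-\tilde F_j')\big(F_j-R(I-F_j)\big)+\big(\tilde F_j'-(I-\tilde F_j')R\big)(F_j-\tilde F_j).$$
The two factors in each product are independent. Hence $[F_{j+1}-\tilde F_{j+1}]_W\le4\eta[F_j-\tilde F_j]_W$, and
$$[F_J-\tilde F_J]_W\le\eta(4\eta)^J\le\eta(KT)^{-1/2}.$$
Lemma 1 gives $W/(3KT)\preceq Q\preceq2W$. Therefore
$$[F_J]_Q\le[\tilde F_J]_Q+\sqrt{6KT}\,[F_J-\tilde F_J]_W\le\frac1{12h}+\sqrt6\,\eta\le\frac1{6h}.\qquad∎$$

## C Proof of Lemma 3

We first prove a one-sided bound on batch noise. Chebyshev's inequality alone would require $m$ of order $\tau B^2$. The next lemma needs only order $\tau B$, and so applies even when the noise is large.

**Lemma 4.** *There is an absolute constant $p_0>0$ with the following property. If $\tau$ divides $m$ and $m\ge32\tau B$, then $\mathbb P(\langle w,R_mx\rangle\ge-1/2)\ge p_0$ for all unit vectors $w,x$.*

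*Proof.* Split the batch into $k=m/\tau$ blocks $Z_1,\dots,Z_k$ of length $\tau$, and let $Z_0$ be the preceding block. These form a stationary Markov chain, with kernel $\mathcal P$. We have $\langle w,R_mx\rangle=\sum_{i=1}^kf(Z_i)$, where $f$ is centered and $|f|\le\omega:=\tau B/m\le1/32$.

Since $|\mathcal P^if|\le2\omega4^{1-i}$ for $i\ge1$, the function $g=\sum_{i\ge0}\mathcal P^if$ satisfies $|g|\le4\omega$ and $g-\mathcal Pg=f$. Let $d_i=g(Z_i)-\mathcal Pg(Z_{i-1})$ and $Y=\sum_{i=1}^kd_i$. The $d_i$ are martingale differences with $|d_i|\le8\omega$. Telescoping gives
$$|\langle w,R_mx\rangle-Y|\le8\omega\le1/4.$$
It therefore suffices to bound $\mathbb P(Y\ge-1/4)$ from below.

Let $\sigma^2=\mathbb EY^2$. If $\sigma\le1/8$, Chebyshev's inequality gives a probability of at least $3/4$.

Otherwise, apply (3) to the $d_i^2$, separately for odd and even $i$. This gives $\operatorname{Var}(\sum d_i^2)=O(k\,\mathbb Ed_1^4)=O(\omega^2\sigma^2)$. Burkholder's inequality states that $\mathbb EY^4=O\big(\mathbb E(\sum d_i^2)^2\big)$. Since $\omega\le\sigma$, it follows that $\mathbb EY^4\le C_4\sigma^4$.

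Hölder's inequality now yields $\mathbb E|Y|\ge\sigma/\sqrt{C_4}$. As $Y$ is centered, $\mathbb E|Y|=2\mathbb EY_+\le2\sigma\sqrt{\mathbb P(Y>0)}$. Hence $\mathbb P(Y>0)\ge1/(4C_4)$. ∎

We now prove Lemma 3. For any vectors $y,y'$, we have $\max(\|y'+y\|,\|y'-y\|)\ge\|y\|$. A randomly signed sum is therefore at least as long as its longest term with probability at least $1/2$. Let $\xi_i=\max_a\|\bar A^{-1}v_i^a\|$. Except with conditional probability $2^{-h}$,
$$\xi_i\ge\max_{y\in\mathcal Y}\|\bar A^{-1}y\|,\tag{13}$$
where $\mathcal Y$ is the list from which the $v_i^a$ are formed.

**The first list.** Condition on $e=\theta-\theta^*$, and let $w$ be a unit vector with $\langle w,e\rangle=\|e\|$. By Lemma 4 and Markov's inequality, each fresh batch satisfies both
$$\langle w,R_me\rangle\ge-\|e\|/2\qquad\text{and}\qquad\|z_m\|\le\sqrt{2/p_0}\,[z_m]_Q$$
with probability at least $p_0/2$. By (2) and (13), except with probability $(1-p_0/2)^h+2^{-h}$,
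$$\|e\|\le2\xi_0+2\sqrt{2/p_0}\,[z_m]_Q.\tag{14}$$

**Later lists.** Fix $i<L$, and condition on everything up to and including the computation of the $\Delta_i^a$. Choose $a$ attaining $\xi_i$, and put $x=\bar A^{-1}v_i^a$ and $\Delta=\Delta_i^a$. Let $w$ be a unit vector with $\langle w,x-\Delta\rangle=\|x-\Delta\|$.

By Lemma 4 applied to $-w$, each fresh batch satisfies $\langle w,R_m\Delta\rangle\le\|\Delta\|/2$ with probability at least $p_0$. For such a batch,
$$\|\bar A^{-1}(v_i^a-\hat A\Delta)\|=\|x-\Delta-R_m\Delta\|\ge\|x\|-\tfrac32\|\Delta\|.$$
By (13), except with probability $(1-p_0)^h+2^{-h}$,
$$\xi_i\le\tfrac32\max_a\|\Delta_i^a\|+\xi_{i+1}.\tag{15}$$

Finally, (6) gives $\xi_L\le2^\ell\max_a\|v_L^a\|$. Summing (15) over $i<L$ shows that $2\xi_0\le\Lambda$. Substituting this into (14) and taking a union bound over the $L+1$ lists proves the lemma. ∎
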